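# How Small Can a Kernel Ambiguity Set Be? Bounding Every Violation Probability without Containing the True Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel mean embedding moment problem bounds the probability of an event by its worst case over an RKHS ball around the data. We ask how small the ball can be if this bound is to hold for all events at once. For the Gaussian kernel and a density bounded above and below on a convex body, the smallest such radius is $w^{\Theta(1/w)}$. Here $w$ is the $\infty$-Wasserstein distance from the center to the truth, measured in the Dubiner metric. For $M$ samples this radius is stretched-exponentially small, whereas containing the truth requires order $M^{-1/2}$. We determine the order of its logarithm for intervals, smooth bodies and polytopes. We also show that the first $p$ empirical moments can be treated as exact up to $p=\Theta(1/w)$, and no further.

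## I. Introduction

A controller is tested $M$ times and never violates its constraint. The observed violation frequency is zero, but the true probability need not be. To guard against such black swans, Zhu, Jitkrittum, Diehl and Schölkopf [1] replace the frequency of an event $A$ by

$$R_\epsilon(A)=\sup\{P(A):\ \|\mu_P-\mu_Q\|_{\mathcal H}\le\epsilon\},\tag{1}$$

where $Q$ is the empirical distribution and $\mu_P$ is the kernel mean embedding of $P$. They leave open how to choose $\epsilon$ and how (1) relates to Wasserstein distances.

Let $P_0$ be the true distribution. Call $\epsilon$ *valid* if

$$R_\epsilon(A)\ge P_0(A)\quad\text{for every Borel set }A.\tag{2}$$

A valid radius certifies every chance constraint, including one chosen after seeing the data. *What is the infimum $\epsilon^\star$ of the valid radii?*

A ball that contains $P_0$ is valid, and containment requires a radius of order $M^{-1/2}$. It may be unnecessary, because the supremum in (1) can use a different distribution for each event. One might expect this freedom to be worth little once all Borel sets are admitted. We show that it makes $\epsilon^\star$ smaller than every power of $1/M$.

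#### Choosing the radius

Guarantees for kernel ambiguity sets are usually proved by containment [2]–[4]. The closest work is [3], which treats general nonlinear chance constraints with a radius of order $M^{-1/2}$, obtained by concentration or the bootstrap.

The idea that a useful ambiguity set need not contain the truth comes from divergence and Wasserstein methods [5]–[7]. Those results concern restricted classes of losses and radii polynomial in $1/M$. For moment constraints, estimation error is usually handled by widening the constraints [8] or correcting the inequality [9].

Another line of work bounds transport distances by kernel distances [10], [11] or Fourier coefficients [12]. It compares two given measures and does not address (2). We know of no earlier proof of (2) below the containment radius.

**Table I. Orders in probability for $M$ samples**

| Support of $P_0$ | $w$ | $\log(1/\epsilon^\star)$ |
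|---|---|---|
| Interval | $(\log\log M/M)^{1/2}$ | $(M/\log\log M)^{1/2}\log M$ |
| Smooth convex body, $d\ge2$ | $(\log M/M)^{1/(d+1)}$ | $M^{1/(d+1)}(\log M)^{d/(d+1)}$ |
| Polytope, $d\ge2$ | $M^{-1/(2d)}$ | $M^{1/(2d)}\log M$ |

The *main contributions* are a deterministic two-sided estimate of $\epsilon^\star$ for any center and any convex body (Proposition 1), the rates in Table I (Proposition 2), and the analogue for moment constraints (Proposition 3). Containment would give only $\log M$ in the last column of the table.

#### Organization

Sec. II recalls the Dubiner metric. Sec. III states the results, Sec. IV applies them, and Sec. V concludes. The proofs are in Sec. VI.

#### Notation

$K\subset\mathbb R^d$ is compact and convex with nonempty interior. The distribution $P_0$ is supported on $K$, with a density between two positive constants there. The center $Q$ is any probability measure on $K$. The supremum in (1) runs over probability measures on a closed set $\mathcal X$ with $K\subseteq\mathcal X\subseteq\mathbb R^d$.

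$\mathcal H$ is the RKHS on $\mathbb R^d$ of $k(x,y)=e^{-|x-y|^2/(2\sigma^2)}$, and $\mu_P=\int k(x,\cdot)\,dP(x)$. We write $Pf=\int f\,dP$, and $\Pi_p$ for the polynomials of total degree at most $p$. The positive constants $c,C$ may change between occurrences and depend only on $K$ and the density bounds.

## II. Preliminaries on the Dubiner metric

For a unit vector $\xi$, let $\ell_\xi(x)=\xi\cdot x-\min_{z\in K}\xi\cdot z$. The Dubiner metric [13], [14] on $K$ is

$$\rho(x,y)=\max_{|\xi|=1}\Big|\sqrt{\ell_\xi(x)}-\sqrt{\ell_\xi(y)}\Big|.$$

It satisfies $c|x-y|\le\rho(x,y)\le|x-y|^{1/2}$. Let $D$ be the $\rho$-diameter of $K$, and put $S^t=\{x\in K:\rho(x,S)\le t\}$ and $B(x,t)=\{x\}^t$. Each ball is an intersection of $K$ with slabs, so it is convex.

Let $w$ be the least $t$ for which some coupling of $P_0$ and $Q$ is supported on $\{\rho\le t\}$. By Strassen's theorem [15],

$$w\le t\iff P_0(S)\le Q(S^t)\ \text{ for all closed }S\subseteq K.\tag{3}$$

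We use three results of Dai and Prymak [14, Theorems 2.1–2.3].

- **(F1)** If $f\in\Pi_p$, then $|f(x)-f(y)|\le Cp\,\rho(x,y)\max_K|f|$ for $x,y\in K$.
- **(F2)** For $z\in K$ and $p\ge1$, there is $b_z\in\Pi_p$ with $b_z(z)=1$ and $0\le b_z(x)\le Ce^{-c\sqrt{p\rho(x,z)}}$ on $K$.
- **(F3)** $\operatorname{vol}B(x,2r)\le4^d\operatorname{vol}B(x,r)$.

They are stated there for an affinely normalized body. An affine map changes $\rho$ by a bounded factor [14, (3.3)]. Hence (F1), (F2) and the following consequence of (F3), which is all we need from it, hold for every $K$:

$$P_0(B(x,\lambda r))\le C\lambda^{2d}P_0(B(x,r)),\qquad\lambda\ge1.$$

In particular, $P_0(B(x,r))\ge cr^{2d}$ for $r\le4D$. An $r$-separated set has at most $C\lambda^{2d}$ points in a ball of radius $\lambda r$; we call this the *packing bound*. With $\gamma=2d+1$, summation over dyadic annuli gives

$$\int\big(1+\rho(x,z)/r\big)^{-\gamma}dP_0(x)\le CP_0(B(z,r)).\tag{4}$$

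## III. The smallest valid radius

The dual of a moment problem searches for a polynomial $f\ge\mathbf 1_A$ with small $Qf$. Such a polynomial can benefit from the error $Qf-P_0f$, but it pays the slack $P_0(f-\mathbf 1_A)$. Our key observation is that the slack controls the error, however irregular $A$ is.

**Lemma 1.** *Let $p\ge1$, $f\in\Pi_p$, and let $A$ be Borel with $\alpha=P_0(A)$. If $pw\le c$, then*

$$|Qf-P_0f|\le Cpw\,P_0|f-\mathbf 1_A|.\tag{5}$$

*Moreover, $P_0|f-\mathbf 1_A|\ge c\min(\alpha,1-\alpha)/p$.*

For $A=\emptyset$, (5) is a Marcinkiewicz–Zygmund-type estimate, and we borrow the maximal function method used for such estimates [16], [17]. The new point is that an arbitrary indicator may be subtracted on the right. Duality then gives the following.

**Lemma 2.** *If $p\ge1$ and $pw\le c$, then for every Borel $A$ with $\alpha=P_0(A)$,*

$$\sup\{P(A):\ P(K)=1,\ Pf=Qf\ \ \forall f\in\Pi_p\}\ \ge\ \alpha+\frac{c\min(\alpha,1-\alpha)}{p}.$$

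For the converse, we need a majorant whose error is small compared with a boundary layer, even when that layer has very little mass.

**Lemma 3.** *Let $t>0$ and $t\ge w/3$. Let $S\subseteq K$ be closed and nonempty, with $S^t\ne K$. There is a polynomial $g$ of degree at most $C/t$ such that $0\le g\le2$ on $K$, $g\ge1$ on $S^t$, and*

$$Q(g^2)\le Q(S^{2t})+\tfrac12P_0(S^t\setminus S).$$

Standard Taylor estimates transfer these statements to the Gaussian kernel.

**Lemma 4.** *The following hold for $p\ge p_0(K,\sigma)$.*

*(a) If probability measures $P,Q$ on $K$ agree on $\Pi_p$, then $\|\mu_P-\mu_Q\|_{\mathcal H}\le p^{-p/4}$.*

*(b) If $g\in\Pi_p$ and $|g|\le2$ on $K$, there is $F\in\mathcal H$ with $F\ge0$ on $\mathbb R^d$, $g^2\le F\le g^2+e^{-p}$ on $K$, and $\|F\|_{\mathcal H}\le p^{3p}$.*

We can now state the main result.

**Proposition 1.** *There are $c_*,C_*>0$, depending only on $K$ and the density bounds, and $t_0>0$, depending also on $\sigma$, with the following properties.*

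*(i) If $0<t\le t_0$ and $w\le t$, then $\epsilon=t^{c_*/t}$ is valid. At this radius, every closed $S\subseteq K$ satisfies*

$$P_0(S)\le R_\epsilon(S)\le P_0(S)+2P_0(S^{Ct}\setminus S).\tag{6}$$

*(ii) If $0<w\le t_0$, then $\epsilon=w^{C_*/w}$ is not valid.*

*Consequently, for $0<w\le t_0$,*

$$w^{C_*/w}\le\epsilon^\star\le w^{c_*/w}.$$

The threshold $t_0$ is uniform for $\sigma$ in a compact subset of $(0,\infty)$. Since the statement is deterministic, it covers data-dependent bandwidths such as the median heuristic.

**Remark** (Geometric interpretation). In [1], the worst case is pictured as mass being transported across the constraint. Inequality (6) quantifies that picture. The ball adds no more probability than a boundary layer of width $O(t)$ would, and this is enough to make up for the sampling error.

**Remark** (Events versus general costs). Suppose the worst-case expectation bounds $P_0l$ for every $l\in\mathcal H$. Taking $l=\mu_{P_0}-\mu_Q$ forces $\epsilon\ge\|\mu_{P_0}-\mu_Q\|_{\mathcal H}$. Thus certifying all costs does require containment.

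### Application: a ball around sampled data

Call $K$ *smooth* if its boundary is $C^2$ with positive Gaussian curvature. Say that $Y_M$ has *order $a_M$ in probability* if both $Y_M/a_M$ and $a_M/Y_M$ are bounded in probability.

**Proposition 2.** *Let $Q$ be the empirical distribution of $M$ independent samples from $P_0$. Then $w$ and $\log(1/\epsilon^\star)$ have the orders in Table I. For every convex body with $d\ge2$, we have $w\le C(\log M/M)^{1/(2d)}$ with probability tending to one.*

For smooth bodies and polytopes, the lower bound on $w$ comes from a cap that contains no sample. The rate is therefore set by the zero-count events that motivated [1].

### Alternative ambiguity set with the first $p$ empirical moments

Replace the ball in (1) by the set of distributions on $\mathcal X$ that agree with $Q$ on $\Pi_p$. This is the polynomial-kernel formulation of [1], with estimated moments and no tolerance. Call the order $p$ valid if the analogue of (2) holds.

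**Proposition 3.** *Let $w>0$. Every order $p\le c/w$ is valid, and no order $p\ge C/w$ is valid.*

For data from a box in dimension $d\ge2$, for example, generalized Chebyshev bounds may treat the sample moments as exact up to an order $\Theta(M^{1/(2d)})$.

## IV. Worked examples

### A. Conservativeness of the usual radius

Let $\mathcal X=K$ be one of the supports in Table I. Let $A=K\setminus\mathcal C$ for a convex safe set $\mathcal C$, and put $\alpha=P_0(A)$.

First take any $\epsilon\ge1/M$, which includes the usual radius. Apply Lemmas 2 and 4(a) with $p=\lceil5\log M/\log\log M\rceil$. With probability tending to one,

$$R_\epsilon(A)-\alpha\ge c\min(\alpha,1-\alpha)\frac{\log\log M}{\log M}.$$

Next let $t_M$ be a multiple of the tabulated rate for $w$, large enough that $w\le t_M$ with the desired confidence. On this event, the radius $\epsilon=t_M^{c_*/t_M}$ gives

$$0\le R_\epsilon(A)-\alpha\le Ct_M$$

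for all convex $\mathcal C$ at once. To see this, apply (6) to $S=K\setminus\operatorname{int}\mathcal C$. The layer $S^{Ct_M}\setminus S$ lies in $K\cap\mathcal C$, within Euclidean distance $Ct_M$ of its boundary, whose area is at most that of $\partial K$.

The smaller radius thus improves a logarithmic rate to a polynomial one while retaining (2).

### B. Constraint violation in stochastic control

Let $P_0$ be the law of an uncertain initial state. Let $A_u$ be the Borel set of initial states from which the control $u$ violates a constraint. Suppose $\hat u$ is computed from the samples in any manner and satisfies $R_\epsilon(A_{\hat u})\le\beta$, with $\epsilon=t_M^{c_*/t_M}$.

On the event $w\le t_M$, Proposition 1 gives $P_0(A_{\hat u})\le\beta$. This needs no convexity of the dynamics or constraints, and no complexity bound on the class of controllers.

## V. Conclusion

A Gaussian kernel ambiguity set bounds every violation probability at radii far below those needed to contain the truth. An $\infty$-Wasserstein distance determines the logarithm of the critical radius, and the critical number of moments, up to constant factors.

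The constants are not explicit, and the rates are asymptotic in fixed dimension. The results concern the exact value (1), so they do not automatically pass to its finite-grid lower approximations. They also do not cover unbounded supports, such as the normal data in the experiments of [1].

## References

[1] J.-J. Zhu, W. Jitkrittum, M. Diehl, B. Schölkopf, "Worst-case risk quantification under distributional ambiguity using kernel mean embedding in moment problem," arXiv:2004.00166.

[2] M. Staib, S. Jegelka, "Distributionally robust optimization and generalization in kernel methods," arXiv:1905.10943.

[3] Y. Nemmour, H. Kremer, B. Schölkopf, J.-J. Zhu, "Maximum mean discrepancy distributionally robust nonlinear chance-constrained optimization with finite-sample guarantee," arXiv:2204.11564.

[4] C. Dellaporta, A. Barp, F.-X. Briol, "MMD-DRO bridges distributional and contamination robustness," arXiv:2612.06064.

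[5] H. Lam, "Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization," *Oper. Res.*, 2019.

[6] J. Blanchet, Y. Kang, K. Murthy, "Robust Wasserstein profile inference and applications to machine learning," arXiv:1610.05627.

[7] R. Gao, "Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality," *Oper. Res.*, 2023.

[8] E. Delage, Y. Ye, "Distributionally robust optimization under moment uncertainty with application to data-driven problems," *Oper. Res.*, 2010.

[9] B. Stellato, B. Van Parys, P. Goulart, "Multivariate Chebyshev inequality with estimated mean and variance," arXiv:1509.08398.

[10] T. Vayer, R. Gribonval, "Controlling Wasserstein distances by kernel norms with application to compressive statistical learning," *J. Mach. Learn. Res.*, 2023.

[11] M. Pegoraro, "Kernel mean embeddings: universal Fourier families with sharp inverse bounds," arXiv:2612.02715.

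[12] B. Borda, J.-C. Cuenin, "Smoothing inequalities for transport metrics in compact spaces," arXiv:2510.21380.

[13] M. Dubiner, "The theory of multi-dimensional polynomial approximation," *J. Anal. Math.*, 1995.

[14] F. Dai, A. Prymak, "Optimal polynomial meshes exist on any multivariate convex domain," *Found. Comput. Math.*, 2024; arXiv:2205.14111.

[15] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

[16] J. Peetre, "On spaces of Triebel–Lizorkin type," *Ark. Mat.*, 1975.

[17] F. Dai, "Multivariate polynomial inequalities with respect to doubling weights and $A_\infty$ weights," *J. Funct. Anal.*, 2006.

[18] K. Isii, "On sharpness of Tchebycheff-type inequalities," *Ann. Inst. Statist. Math.*, 1962.

[19] I. Steinwart, D. Hush, C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, 2006.

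[20] N. García Trillos, D. Slepčev, "On the rate of convergence of empirical measures in $\infty$-transportation distance," arXiv:1407.1157.

[21] D. Darling, P. Erdős, "A limit theorem for the maximum of normalized sums of independent random variables," *Duke Math. J.*, 1956.

## VI. Proofs of theoretical results

### A. Two geometric estimates

*Poincaré inequality.* Let $u$ be $\rho$-Lipschitz, with $\limsup_{y\to x}|u(y)-u(x)|/\rho(x,y)\le L(x)$ for a Borel function $L$. If $B$ is a ball of radius $r$ and $u_B$ is the $P_0$-average of $u$ over $B$, then

$$\int_B|u-u_B|\,dP_0\le Cr\int_BL\,dP_0.\tag{7}$$

For $x,y\in B$, put $x_s=(1-s)x+sy$ and $m_s=\min(s,1-s)$. Since $\ell_\xi(x_s)\ge m_s\max(\ell_\xi(x),\ell_\xi(y))$, differentiation gives

$$\Big|\frac{d}{ds}\sqrt{\ell_\xi(x_s)}\Big|\le\rho(x,y)\,m_s^{-1/2}.$$

Hence $|u(x)-u(y)|\le2r\int_0^1L(x_s)m_s^{-1/2}ds$. If $x,y$ are independent and uniform on $B$, then $x_s\in B$ has density at most $2^d/\operatorname{vol}B$. Averaging and using the density bounds proves (7).

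*Boundary layers.* Let $S$ be closed and nonempty, with $S^t\ne K$. Define

$$\Gamma=\{x\in K:\rho(x,S)=t/2\},\qquad\omega(x)=\big(1+\rho(x,\Gamma)/t\big)^{-\gamma}.$$

Balls are connected. So any ball containing a point of $S$ and a point at distance at least $t/2$ from $S$ meets $\Gamma$. We call this the *crossing property*. In particular, $\Gamma\ne\emptyset$.

Take a maximal $t$-separated set $Z\subseteq\Gamma$. The balls $B(z,t/3)$, $z\in Z$, are disjoint and lie in $S^t\setminus S$. Also $\omega(x)\le C\sum_{z\in Z}(1+\rho(x,z)/t)^{-\gamma}$. By (4) and doubling,

$$P_0\omega\le CP_0(S^t\setminus S),\qquad P_0(S^t\setminus S)\ge ct^{2d}.\tag{8}$$

### B. Proof of Lemma 1

*Step 1: a local form of (F1).* Fix $x\in K$. Suppose $q\in\Pi_{2p}$ satisfies $|q(z)|\le H(1+p\rho(x,z))^{2\gamma}$ on $K$. By (F2), $qb_x\in\Pi_{3p}$ is bounded by $CH$ on $K$. Apply (F1) to both brackets in

$$q(y)-q(x)=\big[(qb_x)(y)-(qb_x)(x)\big]+q(y)\big[b_x(x)-b_x(y)\big].$$

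This gives

$$|q(y)-q(x)|\le Cp\rho(x,y)H\qquad\text{if }p\rho(x,y)\le1.\tag{9}$$

*Step 2: a polynomial that stays near $\{0,1\}$ is nearly flat.* Put

$$h=\min(|f|,|1-f|),\qquad h^*(x)=\max_{z\in K}\frac{h(z)}{(1+p\rho(x,z))^{\gamma}}.$$

We claim that, for constants $C_1$ and $\tau\in(0,1]$,

$$|f(y)-f(x)|\le C_1p\rho(x,y)h^*(x)\qquad\text{if }p\rho(x,y)\le\tau.\tag{10}$$

Since $|f|\le1+h$, (9) applies to $f$ with $H=1+h^*(x)$. This proves (10) when $h^*(x)\ge1/4$.

If $h^*(x)<1/4$, the same estimate gives $|f(y)-f(x)|\le1/4$ for small $\tau$. Moreover $|1-2f(x)|\ge1/2$, so $|1-f(x)-f(y)|\ge1/4$. The polynomial $q=f(1-f)$ satisfies $|q|\le h(1+h)$, so (9) applies to it with $H=2h^*(x)$. Now (10) follows from

$$q(y)-q(x)=\big(f(y)-f(x)\big)\big(1-f(x)-f(y)\big).$$

*Step 3: removing the maximal function.* Decrease $\tau$ so that $C_1\tau\le1/2$. Since $h$ is a 1-Lipschitz function of $f$, (10) gives $h(z)\le h(y)+h^*(z)/2$ for $y\in B(z,\tau/p)$. The triangle inequality gives $h^*(z)\le(1+p\rho(x,z))^\gamma h^*(x)$.

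Average over $y$, divide by $(1+p\rho(x,z))^\gamma$, maximize over $z$, and absorb $h^*(x)/2$ on the left. We obtain

$$h^*(x)\le2\max_z\frac{h_{B(z,\tau/p)}}{(1+p\rho(x,z))^{\gamma}}\le C\int\frac{h(y)\,(1+p\rho(x,y))^{-\gamma}}{P_0(B(y,1/p))}\,dP_0(y).$$

The second inequality uses doubling and the inclusion $B(y,1/p)\subseteq B(z,2/p)$ for $y\in B(z,\tau/p)$. Integrating in $x$ and using (4),

$$P_0h^*\le CP_0h\le CP_0|f-\mathbf 1_A|.\tag{11}$$

*Step 4.* If $pw\le\tau$, integrate (10) against an optimal coupling, with $x\sim P_0$ and $y\sim Q$. Together with (11), this proves (5).

Finally, apply (7) with $B=K$ and $L=C_1ph^*$. It gives

$$\min(\alpha,1-\alpha)\le P_0|\mathbf 1_A-P_0f|\le(1+Cp)P_0|f-\mathbf 1_A|.\qquad\blacksquare$$

### C. Proof of Lemma 2

Choose $c$ so that the factor $Cpw$ in (5) is at most $1/2$. Every $f\in\Pi_p$ with $f\ge\mathbf 1_A$ on $K$ then satisfies

$$Qf\ge\alpha+\tfrac12P_0(f-\mathbf 1_A).\tag{12}$$

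We finish with the classical duality argument [18]. Let $m(P)$ be the vector of moments of degrees $1,\dots,p$, and let $\mathcal M$ be the convex set of these vectors for probability measures on $K$.

By (12) with $A=\emptyset$, we have $Qf>0$ for every nonzero $f\in\Pi_p$ that is nonnegative on $K$. No hyperplane can therefore support $\mathcal M$ at $m(Q)$, so $m(Q)$ is an interior point.

The finite concave function $v(m)=\sup\{P(A):P(K)=1,\ m(P)=m\}$ has a supergradient $\lambda$ there. The polynomial

$$f(x)=v(m(Q))+\lambda\cdot\big(m(\delta_x)-m(Q)\big)$$

satisfies $f(x)\ge v(m(\delta_x))\ge\mathbf 1_A(x)$ on $K$, and $Qf=v(m(Q))$. Apply (12) and the last assertion of Lemma 1. ∎

### D. Proof of Lemma 3

*Step 1: separation at one scale.* Let $T\subseteq K$ be nonempty, $0<r\le D$ and $0<\theta\le1/2$. We construct a polynomial $s$ of degree at most $C\log(1/\theta)/r$ such that, on $K$,

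$$0\le s\le1,\qquad s\ge1-\theta\text{ on }T,\qquad s\le\theta\text{ where }\rho(\cdot,T)\ge r.$$

Use (F2) with degree $n=\lceil\Lambda/r\rceil$. By (F1), $b_z\ge1/2$ on $B(z,c/n)$. Let $U$ be the sum of the $b_z$ over a maximal $c/n$-separated subset of $T$. Then $U\ge1/2$ on $T$.

The packing bound gives $0\le U\le C_2$ on $K$, with $C_2$ independent of $\Lambda$. Where $\rho(x,T)\ge r$, it gives

$$U(x)\le C\sum_{j:\,2^{j+1}\ge\Lambda}2^{2dj}e^{-c2^{j/2}}\le\tfrac14$$

for a large constant $\Lambda$.

Let $s(x)$ be the probability that a binomial variable with parameters $N$ and $U(x)/C_2$ is at least $3N/(8C_2)$. This is a polynomial in $x$ of degree at most $Nn$. By Hoeffding's inequality, $N=\lceil C\log(1/\theta)\rceil$ suffices.

*Step 2: combining the scales.* Put $E=S^t$ and $e(x)=\rho(x,E)+\rho(x,K\setminus E)$; at each point one of the two terms vanishes. Let $r_j=2^jt$ and $\theta_j=\theta2^{-\gamma j}$ for $0\le j\le J$. Here $J$ is the largest index with $r_J\le D$, and $\theta\le1/4$ will be fixed below.

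Apply Step 1 to $E$ with error $\theta_j/2$ and divide by $1-\theta_j/2$. Apply it also to $K\setminus E$ and subtract from one. This gives polynomials $\varphi_j,\psi_j$ with the following properties on $K$:

- $0\le\varphi_j\le1+\theta_j$, with $\varphi_j\ge1$ on $E$ and $\varphi_j\le\theta_j$ where $\rho(\cdot,E)\ge r_j$.
- $0\le\psi_j\le1$, with $\psi_j\le\theta_j$ off $E$ and $\psi_j\ge1-\theta_j$ where $\rho(\cdot,K\setminus E)\ge r_j$.

Define

$$g_{-1}=1,\qquad g_j=\psi_j+(1-\psi_j)\varphi_jg_{j-1},\qquad g=g_J.$$

The degree of $g$ is at most $C\sum_j\log(1/\theta_j)/r_j\le C\log(1/\theta)/t$. By induction, $g_j\ge1$ on $E$, and on $K$

$$0\le g_j\le\prod_{i\le j}(1+\theta_i)\le1+4\theta\le2.$$

Suppose $e(x)\ge r_j$. If $x\notin E$, then $g_j(x)\le3\theta_j$, and $g_i(x)\le g_{i-1}(x)+3\theta_i$ for $i>j$.

If $x\in E$, use the identity $g_i-1=(1-\psi_i)(\varphi_ig_{i-1}-1)$. It gives $g_j(x)-1\le\theta_j$, and $g_i(x)\le g_{i-1}(x)+2\theta_i$ for $i>j$. In both cases,

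$$0\le g(x)-\mathbf 1_E(x)\le6\theta_j.$$

When $e(x)\ge t$, take the largest such $j$. When $e(x)<t$, use $x\in S^{2t}$ and $g\le1+4\theta$. This shows that, on $K$,

$$g^2\le\mathbf 1_{S^{2t}}+C\theta(1+e/t)^{-\gamma}.$$

*Step 3: integration.* The ball $B(x,e(x)+t)$ meets both $S$ and $K\setminus E$. The crossing property gives $\rho(x,\Gamma)\le e(x)+t$, so $(1+e/t)^{-\gamma}\le2^\gamma\omega$.

Since $w\le3t$, an optimal coupling gives $Q\omega\le4^\gamma P_0\omega$. By (8),

$$Q(g^2)\le Q(S^{2t})+C\theta P_0(S^t\setminus S),$$

with $C$ independent of $\theta$. Fix $\theta$ so that $C\theta\le1/2$. ∎

### E. Proof of Lemma 4

Translate so that $0\in\operatorname{int}K$, and let $R=\max_K|x|$.

(a) For $\zeta\sim N(0,\sigma^{-2}I)$,

$$\|\mu_P-\mu_Q\|_{\mathcal H}^2=\mathbb E\Big|\int e^{i\zeta\cdot x}\,d(P-Q)(x)\Big|^2.$$

Subtract the Taylor polynomial of degree $p$, whose integral vanishes. With $n=p+1$, the remainder is at most $|\zeta\cdot x|^n/n!$. Minkowski's inequality gives

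$$\|\mu_P-\mu_Q\|_{\mathcal H}\le\frac{2(R/\sigma)^n\sqrt{(2n-1)!!}}{n!}\le\frac{2(\sqrt2R/\sigma)^n}{\sqrt{n!}},$$

which is at most $p^{-p/4}$ for large $p$.

(b) Put $u=|x|^2/(2\sigma^2)$ and $\bar u=R^2/(2\sigma^2)$. Define

$$T(u)=\sum_{j<p}\frac{u^j}{j!}+e^{\bar u}\frac{u^p}{p!},\qquad F=g^2\,T(u)\,e^{-u}\ge0.$$

On $K$, Taylor's theorem gives $1\le T(u)e^{-u}\le1+e^{\bar u}\bar u^p/p!$. This proves the pointwise bounds for large $p$.

The polynomial $g^2T(u)$ has degree at most $4p$. It is bounded independently of $p$ on a fixed cube in $K$ centered at $0$. Expanding in tensor Chebyshev polynomials shows that the absolute values of its monomial coefficients sum to at most $C_\sigma^p$, where $C_\sigma$ depends on $K$ and $\sigma$.

The functions $x^\beta e^{-u}/(\sigma^{|\beta|}\sqrt{\beta!})$, $\beta\in\mathbb N_0^d$, form an orthonormal basis of $\mathcal H$ [19]. After enlarging $C_\sigma$, we get $\|F\|_{\mathcal H}\le C_\sigma^p\sqrt{(4p)!}\le p^{3p}$ for large $p$. ∎

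### F. Proof of Proposition 1

*Validity.* Let $w\le t$ and $p=\lfloor c/t\rfloor$, with $c$ from Lemma 2. By Lemmas 2 and 4(a), the radius $p^{-p/4}$ is valid. For small $t$, it is at most $t^{c_*/t}$ with $c_*=c/16$.

*An upper estimate.* We claim that, for a constant $C_3$, every sufficiently small $s>0$ with $s\ge w/3$ and every $\epsilon\le s^{C_3/s}$ satisfy

$$R_\epsilon(S^s)\le Q(S^{2s})+P_0(S^s\setminus S)\quad\text{for all closed }S\subseteq K.\tag{13}$$

This is trivial if $S=\emptyset$ or $S^s=K$. Otherwise, take $g$ from Lemma 3 at scale $s$, and $F$ from Lemma 4(b) with $p=\lceil C/s\rceil$. Every $P$ in the ball satisfies

$$P(S^s)\le PF\le QF+\epsilon\|F\|_{\mathcal H}\le Q(S^{2s})+\tfrac12P_0(S^s\setminus S)+e^{-p}+\epsilon p^{3p}.$$

For large $C_3$, the last two terms are $o(s^{2d})$ as $s\to0$. The second bound in (8) now proves (13).

*Invalidity.* Take $s=w/3$ and suppose that some $\epsilon\le s^{C_3/s}$ is valid. Then $P_0(S^s)\le R_\epsilon(S^s)$, so (13) gives $P_0(S)\le Q(S^{2s})$ for all closed $S$. By (3), $w\le2w/3$, a contradiction. This proves (ii) with $C_*=6C_3$.

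*Inequality (6).* Take $s=\max(1,C_3/c_*)\,t$, so that $t^{c_*/t}\le s^{C_3/s}$. Since $w\le s$, we have $Q(S^{2s})\le P_0(S^{3s})$. By (13),

$$R_\epsilon(S)\le P_0(S^{3s})+P_0(S^s\setminus S)\le P_0(S)+2P_0(S^{3s}\setminus S).\qquad\blacksquare$$

### G. Proof of Proposition 2

By Proposition 1, it suffices to estimate $w$. For $d\ge2$ we compare masses across scales, as in Euclidean minimax matching [20].

*Step 1: a matching criterion.* Fix $0<r\le D$. Put $r_j=2^jr$ for $0\le j\le J$, where $J$ is the first index with $r_J>D$. Let $Z_j$ be a maximal $r_j$-separated subset of $K$, so that $Z_J$ is a single point.

Assign each $x\in K$ to a nearest point of $Z_0$, and each $z\in Z_j$ to a nearest point $z'\in Z_{j+1}$. Break ties in a fixed order. Let $V_{j,z}$ be the set of points whose ancestor in $Z_j$ is $z$. These cells form nested partitions, and

$$V_{j,z}\subseteq B_{j,z}:=B(z,2r_j)\subseteq B_{j+1,z'}.$$

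With $\nu=Q-P_0$, we claim that $w\le Cr$ whenever

$$|\nu(V_{j,z})|\le2^{-5j/4}P_0(B_{j,z})\quad\text{for all }j,z.\tag{14}$$

Let $t\ge4r$, and let $S$ be closed and nonempty with $S^t\ne K$. Put

$$u=\min\big(1,(2-\rho(\cdot,S)/t)_+\big),\qquad G=\{t\le\rho(\cdot,S)\le2t\}.$$

Let $u_{j,z}$ be the $P_0$-average of $u$ over $B_{j,z}$. Since $\nu(K)=0$, telescoping gives

$$\nu u=\sum_{z\in Z_0}\int_{V_{0,z}}(u-u_{0,z})\,d\nu+\sum_{j<J}\sum_{z\in Z_j}(u_{j,z}-u_{j+1,z'})\,\nu(V_{j,z}).$$

If $B_{0,z}$ misses $G$, then $u$ is constant on it, and its term in the first sum vanishes. Otherwise $B_{0,z}\subseteq G^t$, and by (14) the term is at most $(4r/t)\cdot3P_0(B_{0,z})$ in absolute value.

For the second sum, (7) with $L=\mathbf 1_G/t$ gives

$$P_0(B_{j,z})\,|u_{j,z}-u_{j+1,z'}|\le C(r_j/t)\,P_0(G\cap B_{j+1,z'}).$$

By the packing bound, the balls at each level have bounded overlap, and each $z'$ has boundedly many children. Therefore

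$$|\nu u|\le C\frac rt\Big(1+\sum_j2^{-j/4}\Big)P_0(G^t).$$

The crossing property gives $\rho(\cdot,\Gamma)\le3t$ on $G^t$. So (8) yields $P_0(G^t)\le CP_0(S^t\setminus S)$. Taking $t/r$ to be a large constant, we obtain

$$Q(S^{2t})\ge Qu\ge P_0(S^t)-|\nu u|\ge P_0(S).$$

The resulting inequality is trivial for the excluded sets $S$, so (3) proves the claim.

By Bernstein's inequality, (14) fails with probability at most

$$2\sum_{j,z}\exp\big(-M2^{-5j/2}P_0(B_{j,z})/3\big).\tag{15}$$

There are at most $Cr^{-2d}$ terms, and $P_0(B_{j,z})\ge cr_j^{2d}$. For $d\ge2$, the choice $r=(\Lambda\log M/M)^{1/(2d)}$ with large $\Lambda$ makes (15) tend to zero. This proves the bound for general bodies.

*Step 2: smooth bodies.* Every $x\in K$ lies in a Euclidean ball $O\subseteq K$ of a fixed radius. On $O$, the metric $\rho$ is at most the Dubiner metric of $O$, because enlarging the body adds a nonnegative constant to each $\ell_\xi$.

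For the unit ball, put $\tilde x=(x,\sqrt{1-|x|^2})$. Then $2\ell_\xi(x)=|\tilde x+(\xi,0)|^2$, so its Dubiner metric is at most $|\tilde x-\tilde y|$. The part of the upper hemisphere within distance $r$ of $\tilde x$ has area at least $cr^d$ at heights at least $cr$. The Jacobian of the projection is the height. Hence

$$P_0(B(x,r))\ge cr^{d+1},\qquad r\le4D.$$

Since $d+1>5/2$, (15) tends to zero for $r=(\Lambda\log M/M)^{1/(d+1)}$ with large $\Lambda$.

For the lower bound, note that if $B(z,r)$ contains no sample, then $w>r/2$ by (3). For $z\in\partial K$ with inward normal $\xi$, this ball lies in the cap $\{\ell_\xi\le r^2\}$. By positive curvature, the cap has mass at most $Cr^{d+1}$. Since $\rho\ge c|x-y|$, there are at least $cr^{1-d}$ disjoint balls of this kind.

Take $r=(\lambda\log M/M)^{1/(d+1)}$. Each ball is empty with probability at least $M^{-C\lambda}$, so for small $\lambda$ the expected number of empty balls diverges. Emptiness indicators of disjoint sets are negatively correlated. By Chebyshev's inequality, some ball is empty with probability tending to one.

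*Step 3: polytopes.* Let $\mathcal V$ be the vertex set. We first show that

$$P_0(B(x,r))\ge cr^{2d}\big(1+\rho(x,\mathcal V)/r\big),\qquad r\le4D.\tag{16}$$

Only the case $\rho(x,\mathcal V)\ge r$ needs proof. Since $\rho\le|x-y|^{1/2}$, the ball $B(x,r)$ contains $(1-cr^2)x+cr^2K$, and hence a Euclidean ball of radius $cr^2$.

Write $x=\sum\lambda_iv_i$ as a convex combination of vertices, with $\lambda_1\ge\lambda_2\ge\cdots$. Let $\eta$ be the unit vector along $v_1-v_2$, and put $s=\lambda_2|v_1-v_2|$. Then

$$x\pm s\eta\in K,\qquad s\ge c|x-v_1|\ge c\rho(x,\mathcal V)^2.$$

Thus $\ell_\xi(x)\ge s|\xi\cdot\eta|$, which implies $\rho(x,x+a\eta)\le a/\sqrt s$ for $0\le a\le s$. So $B(x,r)$ also contains a segment of length $\min(s,r\sqrt s)\ge cr\rho(x,\mathcal V)$. The convex hull of this segment and the Euclidean ball has volume at least $cr^{2d-1}\rho(x,\mathcal V)$, proving (16).

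Take $r=(\Lambda/M)^{1/(2d)}$ and group the points of $Z_j$ by $n=\lfloor1+\rho(z,\mathcal V)/r_j\rfloor$. By (16) and the packing bound, (15) is at most

$$C\sum_{j\ge0}\sum_{n\ge1}n^{2d}e^{-c\Lambda2^jn}.$$

This does not depend on $M$ and tends to zero as $\Lambda\to\infty$.

Conversely, let $v$ be a vertex, and choose $\xi$ so that $\ell_\xi$ vanishes on $K$ only at $v$. Then $\ell_\xi(x)\ge c|x-v|$, so $P_0(B(v,r))\le Cr^{2d}$. For $r=(\lambda/M)^{1/(2d)}$, this ball is empty with probability at least $1-C\lambda$.

*Step 4: intervals.* Rescale to $K=[0,1]$. The identity $|\sqrt x-\sqrt y|=|x-y|/(\sqrt x+\sqrt y)$ and its reflection show that the distribution function of $P_0$ is bi-Lipschitz for $\rho$. We may therefore assume that $P_0$ is uniform. With order statistics $U_{(i)}$, put

$$T=\sup_{0<s\le1}\Big|\sqrt{U_{(\lceil Ms\rceil)}}-\sqrt s\Big|,$$

and let $T'$ be the same quantity for the reflected sample. The monotone coupling is optimal after each of the maps $\sqrt x$ and $\sqrt{1-x}$. Hence $w=\max(T,T')$, where $T$ and $T'$ have the same law.

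Represent $U_{(i)}=Y_i/Y_{M+1}$, where the $Y_i$ are partial sums of independent standard exponentials. Since $\sqrt{Y_{M+1}}-\sqrt M=O_P(1)$,

$$\sqrt M\,T=\max_{i\le M}\frac{|Y_i-i|}{\sqrt i\,\big(1+\sqrt{Y_i/i}\big)}+O_P(1).$$

The strong law gives $\sup_iY_i/i<\infty$ almost surely. The Darling–Erdős theorem [21] gives

$$\frac{\max_{i\le M}|Y_i-i|/\sqrt i}{\sqrt{2\log\log M}}\longrightarrow1\quad\text{in probability}.$$

Thus $w$ has order $(\log\log M/M)^{1/2}$ in probability. ∎

### H. Proof of Proposition 3

Validity for $1\le p\le c/w$ is Lemma 2, and $p=0$ is trivial.

For the converse, put $s=w/3$. If $p\ge C/w$, the polynomial $g$ from Lemma 3 at scale $s$ satisfies $g^2\in\Pi_p$. Every admissible $P$ then has $P(S^s)\le P(g^2)=Q(g^2)$, so (13) holds for the moment ambiguity set. As in the proof of Proposition 1, validity would imply $w\le2w/3$, a contradiction. ∎
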